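# Limits of Ideal Denoising in a basis chosen by minimum entropy

Claude

*Autonomous unpublished manuscript*

**Abstract**

A signal $s\in\mathbb R^n$ is observed in standard Gaussian white noise, $y=s+z$, and a library $\mathcal L$ of bases is built from at most $M$ distinct vectors. A *best-basis rule* scores each basis $\mathcal B$ by an entropy $F(y[\mathcal B])$ of the coefficients, takes the first basis of least score, and applies a de-noiser $G$ to the coefficients in that basis. For orthonormal bases, Donoho and Johnstone found one such rule that comes within a factor $O(\log M)$ of the ideal risk $\mathcal R^*(s,\mathcal L)$. We determine what can be gained by letting $F$ and $G$ be arbitrary measurable functions.

Call a basis $\varepsilon$-orthonormal if its coefficient functionals have norm one and Parseval's identity holds up to a factor $1\pm\varepsilon$. Taking the supremum over libraries of such bases, put

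$$\Gamma(n,M,\varepsilon)=\inf_{F,G}\ \sup_{\mathcal L,\,s}\ \frac{E\|\hat s-s\|^2}{1+\mathcal R^*(s,\mathcal L)}.$$

**Theorem:** *Let $n\to\infty$ with $M$ at most a fixed power of $n$. Then*

$$\Gamma(n,M,0)\sim 8\log M\qquad (M\ge 2n),$$

$$\Gamma(n,M,\varepsilon)\asymp \log n+\varepsilon n\qquad (M\ge n^3,\ 0\le\varepsilon\le 1/2).$$

A single basis costs only $2\log n$, so doubling the number of vectors can quadruple the cost, whichever entropy is used. For thresholding de-noisers, one explicit library and one step signal defeat all entropies at once. Moreover, a logarithmic factor can be guaranteed only if the bases are orthonormal to accuracy $O(\log n/n)$. Estimators that are not best-basis rules escape both limits.

**Key Words.** Best basis. Entropy. Oracle inequalities. Lower bounds. Biorthogonal bases. Exchangeable pairs.

## 1 Introduction

Consider the observations

$$y_i=s_i+z_i,\qquad i=1,\dots,n, \tag{1}$$

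with independent $N(0,1)$ errors $z_i$ and squared Euclidean loss. The best-basis method of Coifman and Wickerhauser [4] expands $y$ in every basis of a library and keeps the expansion of least entropy. Donoho and Johnstone [7] proved that a suitable entropy, followed by thresholding, does nearly as well as an oracle who knows both the best basis and the coefficients worth keeping. The factor lost is a multiple of $\log M$, where $M$ counts the distinct vectors in the library.

Many other entropies are in use. They include Shannon's entropy, $\ell^p$ norms, estimates of risk [11] and description lengths [15]. One might hope that some entropy brings the constant down to its value for a single basis. One might also hope that some entropy handles well-conditioned biorthogonal bases, since in a single such basis thresholding loses only a constant factor.

We show that both hopes fail, and by how much. The proofs use no additivity, symmetry or continuity of the entropy. We arrange that the coefficients of the data in a bad basis could about equally well have been the coefficients in the ideal basis. No ordering of coefficient vectors can then reliably favor the ideal basis.

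## 2 De-Noising with a given entropy

A *library* $\mathcal L$ is a finite list of ordered bases of $\mathbb R^n$. Write $u[\mathcal B]$ for the coefficient vector of $u$ in the basis $\mathcal B$. For $0\le\varepsilon\le1/2$, we call $\mathcal B$ *$\varepsilon$-orthonormal* if every functional $u\mapsto u_i[\mathcal B]$ has norm one and

$$(1-\varepsilon)\|u\|^2\le\|u[\mathcal B]\|^2\le(1+\varepsilon)\|u\|^2\qquad\text{for all }u. \tag{2}$$

Every coefficient therefore has noise level exactly one, and $\varepsilon=0$ is the orthonormal case. As in [7], the ideal risks are

$$\mathcal R(s,\mathcal B)=\sum_i\min(s_i[\mathcal B]^2,1),\qquad \mathcal R^*(s,\mathcal L)=\min_{\mathcal B\in\mathcal L}\mathcal R(s,\mathcal B).$$

An *entropy* is any Borel function $F:\mathbb R^n\to[-\infty,\infty]$. A *de-noiser* is any Borel map $G:\mathbb R^n\to\mathbb R^n$. Together they define the *best-basis rule*

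$$\hat{\mathcal B}=\arg\min_{\mathcal B\in\mathcal L}F(y[\mathcal B]),\qquad \hat s[\hat{\mathcal B}]=G(y[\hat{\mathcal B}]). \tag{3}$$

Ties go to the earliest basis in the list. Some convention is needed here, since with unrestricted tie-breaking a constant $F$ would permit any selection at all.

The rule of [7] is

$$F(x)=\sum_i\min(x_i^2,\Lambda),\qquad G_i(x)=x_i1_{\{x_i^2>\Lambda\}}, \tag{4}$$

with $\Lambda=\lambda^2(1+\sqrt{2\log M})^2$ and $\lambda>8$. In an orthonormal library its loss is at most $(1-8/\lambda)^{-1}\Lambda\,\mathcal R^*(s,\mathcal L)$, with probability at least $1-e/M$. At the best value, $\lambda=12$, the factor is asymptotic to $864\log M$. Model selection theory has since supplied smaller constants and bounds in expectation [2, 8].

Two benchmarks will be useful. In a single orthonormal basis, the least $C$ for which some estimator satisfies $E\|\hat s-s\|^2\le C(1+\mathcal R(s,\mathcal B))$ for all $s$ is asymptotic to $2\log n$, and thresholding attains this value [6]. See [9] for the regression analogue.

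The second benchmark is due to Leung and Barron [12]. Given projection estimators with risks $r_j$ and prior probabilities $\pi_j$, their exponentially weighted average has risk at most $\min_j\{r_j+4\log(1/\pi_j)\}$. Give each set $\mathcal V$ of library vectors a weight proportional to $M^{-|\mathcal V|}$. In every orthonormal library this yields

$$E\|\hat s-s\|^2\le(4\log M+1)\,\mathcal R^*(s,\mathcal L)+4. \tag{5}$$

Hence a lower bound that applies to all estimators, such as those of [6, 13], cannot give a factor asymptotically larger than $4\log M$.

## 3 De-Noising with an arbitrary entropy

Call $G$ a *thresholding* de-noiser if $G_i(x)=0$ whenever $|x_i|\le(\log n)^{1/3}$. Nothing is required of its other values. Hard and soft thresholding at the usual levels qualify.

**Theorem 1** *Fix $\alpha>1$ and $0<\beta<1$. Let $n$ be large, let $2n\le M\le n^\alpha$, and let $k$ be an integer with $1\le k\le n^\beta$. The terms $o(1)$ below depend only on $n,\alpha,\beta$.*

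*(a) There are an explicit orthonormal library $\mathcal L$ with at most $M$ vectors and an explicit signal $s$ with $\mathcal R^*(s,\mathcal L)=k$ for which the following holds. For every entropy and every thresholding de-noiser, with probability $1-o(1)$,*

$$\|\hat s-s\|^2\ge(8-o(1))\,k\log(M/k), \tag{6}$$

$$\mathcal R(s,\hat{\mathcal B})\ge(8-o(1))\,k\log(M/k). \tag{7}$$

*(b) For every de-noiser $G$ there is an orthonormal library with at most $M$ vectors, in which the same signal has ideal risk $k$, such that for every entropy (6) holds with probability $1-o(1)$.*

In both parts the entropy is chosen last, so it may be designed with full knowledge of the library and the signal. Inequality (7) places the fault in the choice of basis: even the ideal risk of the selected basis is too large. The range of $k$ includes signals whose ideal risk is a power of $n$, so the loss cannot be absorbed in a small additive remainder.

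When orthonormality is relaxed, much more than a constant is lost.

**Theorem 2** *There are absolute constants $c>0$ and $n_0$ with the following property. Let $n\ge n_0$ and $0<\varepsilon\le1/2$, and let $s$ be a single spike of height $n/\varepsilon$. For every entropy $F$ and de-noiser $G$ there is a library of $\varepsilon$-orthonormal bases, with at most $n^3$ distinct vectors and at most $n^3$ distinct coefficient functionals, such that $\mathcal R^*(s,\mathcal L)=1$ and*

$$P\{\|\hat s-s\|^2\ge c\,\varepsilon n\}\ge1/3 .$$

For fixed $\varepsilon$, however small, this is the order of the loss of the raw data $y$. Here, unlike in Theorem 1, the library may depend on the entropy.

Both theorems are matched by the rule (4), with a smaller $\Lambda$ than [7] permits.

**Proposition 3** *Let $\mathcal L$ be a library of $\varepsilon$-orthonormal bases with at most $M$ vectors. Let $1\le k\le M/2$ and $\Lambda=2(1+\sqrt{2\log(M/k)})^2$. Then the rule (4) satisfies, for all $s$,*

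$$E\|\hat s-s\|^2\le\frac{2}{1-\varepsilon}\big(\Lambda\,\mathcal R^*(s,\mathcal L)+\varepsilon n\big)+8\log\Lambda+16k. \tag{8}$$

In the setting of Theorem 1, the right side of (8) is $(8+o(1))k\log(M/k)$. So the constant in (6) is exact for every $k$ considered.

Define $\Gamma(n,M,\varepsilon)$ as in the abstract. The functions $F$ and $G$ may depend on $n$, $M$ and $\varepsilon$.

**Corollary 4** *Fix $\alpha>1$ and let $n\to\infty$ with $M\le n^\alpha$. If $M\ge2n$, then $\Gamma(n,M,0)\sim8\log M$. If $M\ge n^3$, then $\Gamma(n,M,\varepsilon)\asymp\log n+\varepsilon n$, uniformly in $0\le\varepsilon\le1/2$.*

The upper bounds are Proposition 3 with $k=1$. The lower bounds are Theorem 1(b) with $k=\lceil\log n\rceil$, and Theorem 2. In particular, over these orthonormal libraries the Donoho–Johnstone entropy with $\lambda=\sqrt2$ is asymptotically the best of all entropies.

## 4 Proof of Theorem 1 by a Sign-Change Argument

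The constant arises as follows. Take $d$ samples of common height $a$, with $a^2$ slightly below $2\log d$. Noise pushes some of them so near zero that their signs carry almost no information. Reversing the sign of one sample costs $4a^2\approx8\log d$ in loss, while offering that choice adds only $\log d$ to $\log M$.

Put $\ell=\log(M/k)$, so that $\ell\asymp\log n$. Let $d$ be the largest power of two not exceeding $e^{\sqrt\ell}$, and let $w$ be the largest even integer with $kd^{w+1}\le M/2$. Set

$$a^2=2\log(d/\ell^2),\qquad \mu^2=4a^2w(1-w/d).$$

Then $\log d\sim\sqrt\ell$, $w\sim\sqrt\ell$ and $\mu^2\sim8\ell$. For large $n$ we have $kd\le n$. Divide the first $kd$ coordinates into $k$ blocks of length $d$, and write $u^b$ for block $b$ of a vector $u$. The signal $s$ equals $a$ on these blocks and $0$ elsewhere.

A *pattern* is a set $S\subset\{1,\dots,d\}$ of size $w$ or $0$. Let $D_S$ reverse the signs of the coordinates in $S$. Let $U_1,\dots,U_k$ be $d\times d$ orthogonal matrices with first row $d^{-1/2}(1,\dots,1)$. The library has one basis for each sequence of patterns $(S_1,\dots,S_k)$. In that basis, the coefficients of $u$ are $U_bD_{S_b}u^b$ in block $b$, and the coordinates outside the blocks are unchanged. Order the patterns with $\emptyset$ last, and list the bases lexicographically.

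For part (a), every $U_b$ is the Walsh–Hadamard matrix $W$, with entries $\pm d^{-1/2}$. For part (b), the $U_b$ will be chosen in Lemma 6. Call the last $d-1$ coefficients of a block its *details*, and let $K(\mathcal B)$ be the number of nonempty patterns of $\mathcal B$. We record three facts.

**S1.** The library has at most $n+kd\binom dw\le M$ vectors. There are at most $d^w\le e^\ell$ patterns, and so at most $e^{k\ell}$ bases.

**S2.** We have $D_Ss^b=a\mathbf 1-2a\mathbf 1_S$. The first coefficient of $s$ in each block is therefore $a(d-2|S|)/\sqrt d>1$. The details of $s$ vanish if $S=\emptyset$, and have squared norm $\mu^2$ otherwise. In particular, $\mathcal R^*(s,\mathcal L)=k$.

**S3.** If every $U_b=W$, each detail of $s$ has size at most $2aw/\sqrt d<1$. In that case $\mathcal R(s,\mathcal B)=k+\mu^2K(\mathcal B)$.

The main step is the following.

**Selection Bound.** *Uniformly in $F$ and in the matrices $U_b$,*

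$$E\big(k-K(\hat{\mathcal B})\big)=o(k). \tag{9}$$

Inequality (7) follows from (9), S3 and Markov's inequality. For (6), define

$$\Delta=\max_{\mathcal B\in\mathcal L}\Big(\mu^2K(\mathcal B)-\|G(y[\mathcal B])-s[\mathcal B]\|^2\Big)_+ .$$

This variable does not involve $F$, and $\|\hat s-s\|^2\ge\mu^2K(\hat{\mathcal B})-\Delta$. Lemma 6 gives $E\Delta=o(k\mu^2)$ in both parts of the theorem. Markov's inequality then gives (6).

To prove (9), fix a block $b$ and condition on the data outside it. For $u\in\mathbb R^d$, consider the vectors $x$ that equal $U_bu$ in block $b$ and, elsewhere, equal the coefficients of $y$ for some choice of the other patterns. Let $\Phi(u)$ be the lexicographic minimum of

$$\big(F(x),S_1,\dots,S_{b-1}\big)$$

over those choices. The selected basis minimizes $(F(y[\mathcal B]),S_1,\dots,S_k)$ lexicographically, so its pattern $\hat S_b$ minimizes $(\Phi(D_Sy^b),S)$. Since $\emptyset$ comes last, $\hat S_b=\emptyset$ forces $y^b$ into the Borel set

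$$\mathcal A=\{u:\ \Phi(u)<\Phi(D_Su)\text{ for all }S\text{ with }|S|=w\}.$$

As $D_S^2$ is the identity, $\mathcal A$ cannot contain both $u$ and $D_Su$ when $|S|=w$. Lemma 5 now gives

$$P\{\hat S_b=\emptyset\}\le40\,aw^2/\ell^2=O(\ell^{-3/4}).$$

Summing over $b$ proves (9).

**Lemma 5** *Let $a\ge1$, let $w\ge2$ be even, and let $P$ be the law $N(a\mathbf 1,I_d)$. Let $\mathcal A$ be a Borel set such that $D_Su\notin\mathcal A$ whenever $u\in\mathcal A$ and $|S|=w$. Then*

$$P(\mathcal A)\le40\,aw^2e^{a^2/2}/d .$$

**Proof.** Put $h=1/(aw)$, and call coordinate $i$ *small* if $|u_i|\le h$. Since $(a+h)^2/2\le a^2/2+1$, each coordinate is small with probability

$$q\ge\frac{2h}{e\sqrt{2\pi}}\,e^{-a^2/2}\ge\frac{e^{-a^2/2}}{4aw}.$$

It suffices to prove $P(\mathcal A)\le10w/(dq)$, and we may assume $dq\ge w$. Let $r=\lfloor dq/w\rfloor\ge dq/(2w)$. Let $\mathcal E$ be the set of $u$ with at least $rw/2$ small coordinates. Chebyshev's inequality gives $P(\mathcal E^c)\le4/(dq)\le2/r$.

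For $u\in\mathcal E$, split the first $rw/2$ small coordinates into consecutive groups $T_1(u),\dots,T_r(u)$ of size $w/2$, and put $\psi_j(u)=D_{T_j(u)}u$. The groups depend only on the absolute values $|u_i|$. Hence $\psi_j$ is an involution of $\mathcal E$ that preserves Lebesgue measure. It multiplies the density of $P$ by

$$\exp\Big(-2a\sum_{i\in T_j(u)}u_i\Big)\ge e^{-ahw}=e^{-1}.$$

Thus $P(\psi_j(\mathcal A\cap\mathcal E))\ge P(\mathcal A\cap\mathcal E)/e$.

These $r$ images are disjoint. Indeed, if $\psi_j(u)=\psi_l(u')$ with $j\ne l$, then $u'=D_Su$ for the $w$-element set $S=T_j(u)\cup T_l(u)$, so $u$ and $u'$ are not both in $\mathcal A$. Therefore $P(\mathcal A\cap\mathcal E)\le e/r$, and $P(\mathcal A)\le5/r\le10w/(dq)$. ∎

**Lemma 6** *If $G$ is a thresholding de-noiser and every $U_b=W$, then $E\Delta=o(k\mu^2)$. For arbitrary $G$, the same holds for some choice of the $U_b$. Both bounds are uniform in $G$.*

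**Proof.** In the first case let $\tau=(\log n)^{1/3}$. In any basis of the library, the details of $y$ in block $b$ have norm at most $\mu+\|z^b\|$. At most $(\mu+\|z^b\|)^2/\tau^2$ of them exceed $\tau$ in size, and $G$ sets the others to zero. By S2 and S3,

$$E\Delta\le\sum_b\frac{4a^2w^2}{d}\cdot\frac{E(\mu+\|z^b\|)^2}{\tau^2}=O(k\mu^2w/\tau^2)=o(k\mu^2).$$

For arbitrary $G$, take $U_b=\mathrm{diag}(1,O_b)W$, where the $O_b$ are Haar-distributed orthogonal matrices of order $d-1$, independent of each other and of $z$. It suffices to bound $E\Delta$ on average over the $O_b$.

Fix a sequence of patterns. Let $p_b$ and $q_b$ be the details of $WD_{S_b}y^b$ and $WD_{S_b}s^b$. For $S_b\neq\emptyset$, let $\gamma_b$ be the cosine of the angle between them, and let $q_b^\perp$ be the component of $q_b$ orthogonal to $p_b$. Then $\|q_b^\perp\|^2=\mu^2(1-\gamma_b^2)$.

Condition on $y$ and on all the vectors $O_bp_b$. This fixes $y[\mathcal B]$, and hence $G(y[\mathcal B])$. The vectors $O_bq_b^\perp$ are now independent, with uniformly distributed directions in the spaces $H_b=(O_bp_b)^\perp$ of dimension $d-2$.

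Project the details of $G(y[\mathcal B])$ in block $b$ onto $H_b$, and choose a line of $H_b$ through the origin containing this projection. Let $\xi_b$ be the cosine of the angle between that line and $O_bq_b^\perp$. The squared error in block $b$ is at least $\mu^2(1-\gamma_b^2)(1-\xi_b^2)$. Consequently

$$\Delta\le\mu^2\max_{\mathcal B}\sum_{b:\,S_b\ne\emptyset}(\gamma_b^2+\xi_b^2). \tag{10}$$

The even moments of $\sqrt{d-2}\,\xi_b$ are at most those of a standard normal variable, so $E\exp((d-2)\xi_b^2/4)\le\sqrt2$. For each fixed basis the $\xi_b^2$ are independent. By Jensen's inequality and S1,

$$E\max_{\mathcal B}\sum_{b:\,S_b\ne\emptyset}\xi_b^2\le\frac4{d-2}\log\big(e^{k\ell}2^{k/2}\big)=o(k).$$

The cosine $\gamma_b$ depends only on $z^b$ and $S_b$. For each pattern, $p_b=q_b+\zeta$ with $\zeta\sim N(0,I_{d-1})$. Since $\ell=o(d)$, a union bound shows that, with probability $1-o(1)$, all nonempty patterns satisfy $|\langle\zeta,q_b\rangle|\le2\mu\sqrt\ell$ and $\|\zeta\|\ge\sqrt d/2$. On this event

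$$|\gamma_b|\le\frac{\mu+2\sqrt\ell}{\sqrt d/2-\mu}=o(1).$$

As $|\gamma_b|\le 1$ always, $E\max_{S_b}\gamma_b^2=o(1)$. The lemma follows from (10). ∎

## 5 Proof of Theorem 2 by an Exchangeability Argument

The bad bases will leak energy of order $\varepsilon$ from the spike into each of about $n$ coordinates. In an orthonormal basis, this would show as excess energy among the small coefficients. Slight tilts of the coefficient functionals remove the excess, so that the result looks like noise again.

All terms $o(\cdot)$ and $O(\cdot)$ in this section are uniform in $\varepsilon$, $F$ and $G$. With $Z$ standard normal, let

$$c_1=\inf_{l=0,1,2,\dots}e^{l^2/16}\,P\{|Z|\ge(l+2)/4\}\in(0,1),\qquad m=\lfloor c_1n/8\rfloor .$$

Label the coordinates $0,\dots,n-1$, with the spike at $0$. Thus $s=Ae_0$ with $A=n/\varepsilon$. Put $I=\{1,\dots,m\}$ and $J=\{m+1,\dots,n-1\}$. Define

$$\delta=\varepsilon/2,\qquad\rho=1-\delta/10,\qquad\eta=\delta/\log n,$$

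and define $\sigma$ by

$$\rho^2(1+\sigma^2)+\eta^2=1. \tag{11}$$

For large $n$ we have $\varepsilon/20\le\sigma^2\le1$.

The library is random. For each $i\in I$, draw $g_i\sim N(0,\sigma^2)$ and $n$ angles $\theta_{i,1},\dots,\theta_{i,n}$ uniform on $[-\delta,\delta]$. All these draws are independent of each other and of $z$. Put $\kappa_i=(1+g_i^2/A^2)^{-1/2}$.

A *tilted basis* is indexed by an injection $\pi:I\to J$ and indices $r_i\in\{1,\dots,n\}$, $i\in I$. Writing $\theta_i=\theta_{i,r_i}$, its coefficients are

$$u_i[\mathcal B]=\kappa_i(u_i+g_iu_0/A)\cos\theta_i+u_{\pi(i)}\sin\theta_i\quad(i\in I),\qquad u_j[\mathcal B]=u_j\quad(j\notin I). \tag{12}$$

List the tilted bases in a fixed order of their indices, and put the natural basis last. Every basis gives $s$ the coefficient $A$ in position $0$, so $\mathcal R^*(s,\mathcal L)=1$. Again we record three facts.

**T1.** Inverting (12) shows that every basis vector has one of the forms

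$$e_j,\qquad e_0-A^{-1}\sum_{i\in I}g_ie_i,\qquad\frac{e_i}{\kappa_i\cos\theta_{i,r}},\qquad e_j-\frac{\tan\theta_{i,r}}{\kappa_i}\,e_i .$$

There are at most $n+1+mn+mn^2\le n^3$ of these. There are at most $n+mn^2\le n^3$ coefficient functionals.

**T2.** If $\max_i|g_i|\le\log n$, all the bases are $\varepsilon$-orthonormal. The functionals in (12) have norm one. To check (2), factor the coefficient map in two steps. The first replaces $u_i$ by $\kappa_i(u_i+g_iu_0/A)$ for $i\in I$. Its distance from the identity is at most $\max_i(1-\kappa_i)+\|g\|/A=o(\varepsilon)$. The second acts on the disjoint pairs $(i,\pi(i))$, where its squared singular values are $1\pm\sin\theta_i\in[1-\varepsilon/2,1+\varepsilon/2]$.

**T3.** Put $v_i=\kappa_i(z_i+g_i+g_iz_0/A)$ and $\bar v_i=z_i+g_i$. In a tilted basis, for $i\in I$,

$$y_i[\mathcal B]=v_i\cos\theta_i+z_{\pi(i)}\sin\theta_i,\qquad s_i[\mathcal B]=\kappa_ig_i\cos\theta_i .$$

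With probability $1-o(1)$, all $|g_i|$ and all $|z_j|$ are at most $\log n$. On that event, $1-\kappa_i\le\varepsilon^2(\log n)^2/n^2$ and $|v_i-\bar v_i|\le\delta/20$.

Let $\tilde{\mathcal B}$ be the first minimizer of the entropy among the tilted bases. Lemma 7 shows that $\hat{\mathcal B}=\tilde{\mathcal B}$ with probability at least $1/2-o(1)$. Lemma 8 shows that de-noising in $\tilde{\mathcal B}$ loses at least $\varepsilon m/200$ with probability $1-o(1)$.

So, for large $n$, there is probability at least $1/3$, over the library and the noise, that the library is $\varepsilon$-orthonormal and $\|\hat s-s\|^2\ge\varepsilon m/200$. By Fubini's theorem, some realization of the library has this property with probability at least $1/3$ over the noise. This proves Theorem 2.

**Lemma 7** *With probability at least $1/2-o(1)$, some tilted basis $\mathcal B'$ satisfies $F(y[\mathcal B'])\le F(y)$.*

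**Proof.** Let the $g_i'$ be further independent $N(0,1)$ variables. Define $y'$ by

$$y_i'=\rho\bar v_i+\eta g_i'\quad(i\in I),\qquad y_j'=y_j\quad(j\notin I).$$

By (11), each pair $(y_i,y_i')$ with $i\in I$ is centered bivariate normal with unit variances. These pairs are independent of each other and of the remaining coordinates. Hence $(y,y')$ and $(y',y)$ have the same law, and

$$P\{F(y')\le F(y)\}\ge1/2 .$$

It remains to choose a tilted basis $\mathcal B'$, using extra randomness, so that the law of $(y,y[\mathcal B'])$ is within $o(1)$ of the law of $(y,y')$ in total variation.

By Lemma 9, with probability $1-o(1)$ there is an injection $\pi$, determined by $(z,g)$, with

$$|z_{\pi(i)}|\ge(1+|\bar v_i|)/4\qquad\text{for all }i\in I. \tag{13}$$

Condition on a value of $(z,g)$ for which (13) and the bounds in T3 hold. Let

$$f_i(\theta)=v_i\cos\theta+z_{\pi(i)}\sin\theta .$$

We have $\delta\le1/4$ and $|v_i|\le1+|\bar v_i|$. So the two numbers $f_i(\pm\delta)-v_i$ have opposite signs, and each has size at least

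$$|z_{\pi(i)}|\sin\delta-|v_i|\delta^2/2\ge\delta(1+|\bar v_i|)/10 .$$

Also $|\rho\bar v_i-v_i|\le\delta|\bar v_i|/10+\delta/20$. It follows that $f_i([-\delta,\delta])$ contains the interval

$$C_i=[\rho\bar v_i-\delta/20,\ \rho\bar v_i+\delta/20].$$

Let $P_i$ be the law of $f_i(\theta_{i,1})$. The function $f_i$ has Lipschitz constant at most $4\log n$. Hence $P_i$ gives each Borel subset of $C_i$ at least $(8\delta\log n)^{-1}$ times its Lebesgue measure.

Let $Q_i$ be the law $N(\rho\bar v_i,\eta^2)$ conditioned on $C_i$. The conditioning removes mass at most $\exp(-(\log n)^2/800)$, so for large $n$ the density of $Q_i$ is at most $1/\eta$. Therefore $Q_i\le8(\log n)^2P_i$.

Now apply rejection sampling [5], independently for each $i$. Examine $r=1,\dots,n$ in turn, and accept $r$ with probability

$$\frac1{8(\log n)^2}\,\frac{dQ_i}{dP_i}\big(f_i(\theta_{i,r})\big).$$

Let $r_i$ be the first index accepted, or $1$ if there is none. There is none with probability at most $\exp(-n/(8(\log n)^2))$. Given that one is accepted, $f_i(\theta_{i,r_i})$ has law $Q_i$.

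Let $\mathcal B'$ be the basis indexed by $\pi$ and $(r_i)$. Summing the two errors over $i$ shows that the conditional law of $(y_i[\mathcal B'])_{i\in I}$ is within $o(1)$ of $\bigotimes_iN(\rho\bar v_i,\eta^2)$. That is the conditional law of $(y_i')_{i\in I}$. Outside $I$, both vectors agree with $y$. ∎

**Lemma 8** *Define $\tilde s$ by $\tilde s[\tilde{\mathcal B}]=G(y[\tilde{\mathcal B}])$. With probability $1-o(1)$, $\|\tilde s-s\|^2\ge\varepsilon m/200$.*

**Proof.** Let $X$ consist of $z_0$, $(z_j)_{j\in J}$, $(v_i)_{i\in I}$ and all the angles. By T3, $X$ determines the coefficients of $y$ in every tilted basis. It therefore determines the angles $\tilde\theta_i$ of $\tilde{\mathcal B}$, and the numbers

$$\hat g_i=G_i(y[\tilde{\mathcal B}])/\cos\tilde\theta_i,\qquad i\in I.$$

Let $\bar X$ be $X$ with $v$ replaced by $\bar v$. Condition on $z_0$ and $g$, with all entries at most $\log n$ in size. The $v_i$ are then independent normal variables with means $g_i+O((\log n)^2/n)$ and variances $\kappa_i^2$, while the $\bar v_i$ are independent $N(g_i,1)$. The Kullback–Leibler divergence between these product laws is $O((\log n)^4/n)$. By Pinsker's inequality, the laws of $(g,X)$ and $(g,\bar X)$ are within $o(1)$ in total variation.

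Given $\bar X$, the vector $g$ is spherical Gaussian with coordinate variance $\sigma^2/(1+\sigma^2)\ge\sigma^2/2$. Among balls of a given radius, the one centered at the mean has the greatest mass. Since $\hat g$ is a function of $X$,

$$P\{\|\hat g-g\|^2\le\sigma^2m/4\}\le P\{\chi_m^2\le m/2\}+o(1)=o(1).$$

On the event in T3, $\sum_i(g_i-\kappa_ig_i)^2=o(\sigma^2m)$. Using T2 and T3, with probability $1-o(1)$,

$$\|\tilde s-s\|^2\ge\frac{\cos^2\delta}{1+\varepsilon}\sum_{i\in I}(\hat g_i-\kappa_ig_i)^2\ge\frac12\cdot\frac{\sigma^2m}5\ge\frac{\varepsilon m}{200}.\qquad∎$$

**Lemma 9** *For $t=1,\dots,m$, let $\pi$ match the $t$-th largest of the $|\bar v_i|$, $i\in I$, to the $t$-th largest of the $|z_j|$, $j\in J$. Then (13) holds with probability $1-o(1)$.*

**Proof.** For integers $l\ge0$, let

$$N_l=\#\{i\in I:|\bar v_i|\ge l\},\qquad N_l'=\#\{j\in J:|z_j|\ge(l+2)/4\}.$$

If $N_l\le N_l'$ for all $l$, then (13) follows on taking $l=\lfloor|\bar v_i|\rfloor$.

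Put $\nu_l=c_1ne^{-l^2/16}/2$. Since $|J|\ge n/2$, we have $EN_l'\ge\nu_l$. Since $\bar v_i$ has variance at most $2$, we have $EN_l\le me^{-l^2/4}\le\nu_l/4$. Comparing both binomial counts with $\nu_l/2$, Chebyshev's inequality gives $P\{N_l>N_l'\}\le8/\nu_l$.

For $l\le3\sqrt{\log n}$ this is $O(n^{-7/16})$, and we may sum over such $l$. For all larger $l$ at once, $N_l=0$ except on an event of probability at most $n^{-5/4}$. ∎

## 6 Proof of Proposition 3

This is the complexity argument of [7, 2], with attention to constants. For a set $\mathcal V$ of library vectors, let $\chi^2_{\mathcal V}$ be the squared norm of the projection of $z$ onto the span of $\mathcal V\cup\{s\}$. Put

$$\Xi=\max_{\mathcal V}\big(\chi^2_{\mathcal V}-\Lambda|\mathcal V|/2\big).$$

If $u$ lies in the span of $\mathcal V$, then $2|\langle z,u-s\rangle|\le2\chi^2_{\mathcal V}+\|u-s\|^2/2$. Hence

$$\|y-u\|^2+\Lambda|\mathcal V|\ge\|z\|^2+\tfrac12\|u-s\|^2-2\Xi. \tag{14}$$

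Let $\hat{\mathcal V}$ be the set of vectors kept by the rule (4). By (2),

$$F(y[\hat{\mathcal B}])=\|(y-\hat s)[\hat{\mathcal B}]\|^2+\Lambda|\hat{\mathcal V}|\ge(1-\varepsilon)\big(\|y-\hat s\|^2+\Lambda|\hat{\mathcal V}|\big).$$

For an ideal basis $\mathcal B$, Jensen's inequality gives

$$EF(y[\hat{\mathcal B}])\le EF(y[\mathcal B])\le\sum_i\min(s_i[\mathcal B]^2+1,\Lambda)\le n+\Lambda\mathcal R^*(s,\mathcal L).$$

Combining the last three displays, with $u=\hat s$ in (14), we obtain

$$E\|\hat s-s\|^2\le\frac2{1-\varepsilon}\big(\Lambda\mathcal R^*(s,\mathcal L)+\varepsilon n\big)+4E\Xi .$$

To bound $E\Xi$, let $t=\sqrt{2\log(M/k)}$ and $\omega=1-(1+t)^{-2}\ge1/2$. The variable $\chi^2_{\mathcal V}$ has at most $|\mathcal V|+1$ degrees of freedom, so $E\exp(\omega\chi^2_{\mathcal V}/2)\le(1+t)^{|\mathcal V|+1}$. Also $\omega\Lambda/4=t+t^2/2$. Summing over $\mathcal V$,

$$Ee^{\omega\Xi/2}\le(1+t)\big(1+(1+t)e^{-t}k/M\big)^M\le(1+t)e^k .$$

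By Jensen's inequality, $E\Xi\le2\log\Lambda+4k$, and (8) follows. ∎

## 7 Discussion

1. *Other estimators.* Both limits belong to the form (3), and not to the estimation problem. By (5), averaging gains a factor of at least two over every best-basis rule in the worst case. In an $\varepsilon$-orthonormal library, one can minimize the left side of (14) over $\mathcal V$ and $u$. Comparison with the ideal truncation of $s$ shows that the minimum has mean at most $n+\Lambda\mathcal R^*$. The risk is then at most $2\Lambda\mathcal R^*+8\log\Lambda+16k$, with no term $\varepsilon n$. In the orthonormal case this criterion reduces to an entropy, as [7] observed. Theorem 2 shows that no entropy can replace it in general.

2. *Scope.* Our libraries are built for the purpose, and we claim no such lower bounds for wavelet packets or cosine packets. They are nevertheless easy to search with an additive entropy. The library of Theorem 1(a) takes $O(M\log n)$ operations, block by block, and that of Theorem 2 requires one bipartite matching. Scores that use more than $y[\mathcal B]$, such as penalties that vary with the basis, are not covered. We do not know whether Theorem 2 holds for entropies designed for the particular library, or with $M=O(n)$.

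3. *Related work.* The closest lower bounds we know for selection criteria are the minimal penalties of Birgé and Massart [3], surveyed in [1]. They concern least squares with too small a penalty, whereas our bounds cover every function of the coefficients. Selection is also known to be worse than averaging when the bias term must carry the constant one [14]. That is a different effect, since our signals are exactly sparse and the bias is allowed a logarithmic factor. Among the tools, Lemma 5 is a weighted form of the classical clique–coclique bound for graphs [10]. The exchangeable pair in Lemma 7 is one step of the stationary Ornstein–Uhlenbeck process.
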